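# Stabilization of Point Defects by Static Boundary Control in the Planar Landau-de Gennes Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which configurations of point defects a time-independent boundary control can hold in stable equilibrium in the two-dimensional, one-constant Landau-de Gennes (LdG) model. We work on a bounded Lipschitz domain, in the limit of vanishing core size, with the anchoring strength free to be chosen. The answer is governed by a conformal invariant $\kappa$ of the defect positions, defined by a convex problem for the Bergman and Schiffer kernels. The signs of the defects play no role. If $\kappa<1$, then for strong enough anchoring and small enough cores, an admissible control produces a strictly stable equilibrium with one defect of prescribed charge $\pm1/2$ near each point and no others. If $\kappa>1$, the configuration cannot be held. This obstruction assumes nothing about the boundary data or the total energy, only that the defects in question have cores of finite bulk energy. In a simply connected domain, a configuration can be held if and only if $\kappa\le1$. There, two defects can be held exactly when their hyperbolic distance is at least $2\log(1+\sqrt2)$, and any finite number can be held when their mutual distances are at least $11$. We also find the exact threshold for regular polygons centered in a disc.

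## 1. Introduction

Defects organize the texture of a nematic liquid crystal (LC), and many applications need them at prescribed locations. A common way to position them is to pattern the anchoring on the boundary of the sample. Such a pattern is usually fixed once the device has been made.

Surowiec and Walker [23] formulated defect placement as an optimal control problem for the gradient flow of the LdG energy, with the preferred boundary state as a control. In one of their planar experiments, a time-independent control keeps a $+1/2$ and a $-1/2$ defect from annihilating and brings them close to two targets. Their objective has a finite time horizon, so it does not say whether the defects stay there. This raises a question: *for which targets is there a static control with a stable equilibrium whose defects sit at the targets?*

We answer this for the planar one-constant model as the core size tends to zero, allowing the anchoring strength to be chosen along with the control. A static control acts on the defects through a harmonic function. It can cancel any forces, but, as in Earnshaw's theorem, the stiffness that it adds at each defect is trace-free. Confinement must come from the repulsion of the boundary, and a number $\kappa$ measures whether that repulsion suffices.

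We construct stabilizing controls when $\kappa<1$. When $\kappa>1$, we show that no controls can hold defects whose cores have finite bulk energy. In a simply connected domain we also settle the case $\kappa=1$. For example, defects at $\pm r$ in the unit disc can be held if and only if
$$r\ge\sqrt2-1,$$
whether they attract or repel each other.

Section 2 sets up the model and the control problem and discusses related work. Section 3 introduces $\kappa$. Stabilizing controls are constructed in Section 4, and the obstruction is proved in Section 5. Section 6 gives explicit thresholds and returns to the experiment of [23]. Section 7 lists what remains open, and three proofs are deferred to the appendices.

## 2. The Model and the Control Problem

*Notation.* We identify $\mathbb R^2$ with $\mathbb C$, write $\langle z,z'\rangle=\operatorname{Re}(z\bar z')$, and let $\partial_v$ be the derivative along $v\in\mathbb C$. On a circle, $\partial_r$ and $\partial_\tau$ are the radial and tangential derivatives. The set $\Omega\subset\mathbb C$ is a bounded, connected Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. Limits refer to a sequence $\varepsilon\to0$, subsequences are not relabeled, and constants $C$ do not depend on $\varepsilon$.

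### 2.1. Landau-de Gennes model

In two dimensions and without a distributed control, the state equation of [23] for the symmetric traceless tensor $Q$ is
$$Q_t-\Delta Q+\eta_{\rm dw}^{-2}(A_4|Q|^2-A_2)Q=0\ \text{ in }\Omega,\qquad \partial_\nu Q+\eta Q=\eta U_\Gamma\ \text{ on }\Gamma .$$
Here $A_2,A_4,\eta_{\rm dw}>0$ are material constants, $\eta>0$ is the anchoring strength, and $U_\Gamma$ is the control. We keep the quartic bulk potential; the truncation in [23] affects only $|Q|>1$. Set $s_*=\sqrt{2A_2/A_4}$ and $\varepsilon=\eta_{\rm dw}/\sqrt{A_2}$, write
$$Q=\frac{s_*}2\begin{pmatrix}\operatorname{Re}u&\operatorname{Im}u\\ \operatorname{Im}u&-\operatorname{Re}u\end{pmatrix},$$
and let $g\in L^2(\Gamma;\mathbb C)$ represent $U_\Gamma$ in the same way. The equilibria are the weak solutions of the Ginzburg-Landau equation
$$-\Delta u=\varepsilon^{-2}(1-|u|^2)u \tag{2.1}$$
in $\Omega$ with $\partial_\nu u+\eta u=\eta g$ on $\Gamma$. A zero of $u$ of degree $d$ is an LC defect of charge $d/2$. The controls that we construct satisfy $|g|\le1$. For the value $s_*=0.7$ used in [23], this implies the boundary control constraints and eigenvalue bounds imposed there.

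Equilibria are the critical points of
$$\mathcal E_\varepsilon(u)=E_\varepsilon(u;\Omega)+\frac\eta2\int_\Gamma|u-g|^2,$$
where
$$E_\varepsilon(u;D)=\int_D\tfrac12|\nabla u|^2+V_\varepsilon(u),\qquad V_\varepsilon(u)=\frac{(1-|u|^2)^2}{4\varepsilon^2}.$$
The second variation is $\mathcal H_u(\phi)+\eta\int_\Gamma|\phi|^2$, with
$$\mathcal H_u(\phi)=\int_\Omega|\nabla\phi|^2-\varepsilon^{-2}(1-|u|^2)|\phi|^2+2\varepsilon^{-2}\langle u,\phi\rangle^2 .$$
An equilibrium is *stable* if the second variation is nonnegative on $H^1(\Omega;\mathbb C)$. It is *strictly stable* if the second variation is positive definite, in which case the linearized flow decays exponentially.

### 2.2. Preliminaries

Let $J(u)=\operatorname{Im}(\bar u\nabla u)$ and $T_{kl}=\langle\partial_ku,\partial_lu\rangle-(\frac12|\nabla u|^2+V_\varepsilon(u))\delta_{kl}$. Solutions of (2.1) satisfy $\operatorname{div}J(u)=0$ and $\operatorname{div}T=0$, as well as
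$$|\nabla u|^2=\varepsilon^{-2}|u|^2(1-|u|^2)+\tfrac12\Delta|u|^2 \tag{2.2}$$
and the Pohozaev identity
$$2\int_{B_t}V_\varepsilon(u)=t\int_{\partial B_t}\Big(\tfrac12|\partial_\tau u|^2-\tfrac12|\partial_ru|^2+V_\varepsilon(u)\Big). \tag{2.3}$$

We use three published results.

**(F1)** [7, 17, 22] Let $U$ be a nonconstant solution of (2.1) on $\mathbb C$ with $\varepsilon=1$ and $\int V_1(U)<\infty$. Then there is an integer $d\ne0$ with $\int V_1(U)=\pi d^2/2$, and $U(Rz)\to e^{i\theta_0}(z/|z|)^d$ in $C^1_{\rm loc}(\mathbb C\setminus\{0\})$ as $R\to\infty$, for some $\theta_0$. If $|d|=1$, then $U$ is the radial vortex up to translation and phase. In particular, it has exactly one zero, which is nondegenerate.

**(F2)** [2, 11] If $E_\varepsilon(u_\varepsilon;\Omega)\le\pi N|\log\varepsilon|+C$, then along a subsequence $\det\nabla u_\varepsilon\to\pi\sum_kn_k\delta_{b_k}$ in the flat norm, with $b_k\in\Omega$, $n_k\in\mathbb Z$ and $\sum|n_k|\le N$.

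**(F3)** [2, 6] There is a universal constant $\gamma_0$ such that, whenever $\det\nabla u_\varepsilon\to\pm\pi\delta_b$ in the flat norm on $B_t(b)$,
$$\liminf\big(E_\varepsilon(u_\varepsilon;B_t(b))-\pi\log(t/\varepsilon)\big)\ge\gamma_0 .$$
For the minimizers on $B_t(b)$ with boundary values $e^{\pm i\theta}$, the limit equals $\gamma_0$.

The next lemma is also essentially known. Part (a) is a Keller-Osserman bound, and part (b) goes back to [5].

**Lemma 2.1.** *(a) A solution of (2.1) in an open set $D$ satisfies $|u|^2\le1+12\varepsilon^2\operatorname{dist}(\cdot,\partial D)^{-2}$.*

*(b) Let $u_\varepsilon$ solve (2.1) in $D$, with energy bounded on each compact subset. Then $u_\varepsilon$ and $\varepsilon^{-2}(1-|u_\varepsilon|^2)$ are bounded in $C^k_{\rm loc}(D)$ for all $k$. Along a subsequence they converge to $e^{i\varphi}$ and $|\nabla\varphi|^2$, where the locally defined phase $\varphi$ is harmonic.*

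*Proof.* See Appendix A. ∎

### 2.3. The stabilization problem

Let $u_\varepsilon$ solve (2.1) in $\Omega$ and vanish at points $x_\varepsilon$ that converge to a point of $\Omega$. By Lemma 2.1(a) and elliptic estimates, a subsequence of $u_\varepsilon(x_\varepsilon+\varepsilon\,\cdot)$ converges in $C^k_{\rm loc}$ to an entire solution $U$.

**Definition 2.2.** The zeros $x_\varepsilon$ form a *point defect* if $u_\varepsilon(x_\varepsilon+\varepsilon\,\cdot)\to U$ with $\int V_1(U)<\infty$. Its degree is the integer $d$ in (F1).

**Definition 2.3.** Let $a=(a_1,\dots,a_N)$ be distinct points of $\Omega$ and let $d\in\{\pm1\}^N$. We say that $(a,d)$ *can be held* if, along some sequence $\varepsilon\to0$, there are strengths $\eta_\varepsilon>0$, controls $g_\varepsilon$, and stable equilibria $u_\varepsilon$ with point defects $x_{j,\varepsilon}\to a_j$ of degrees $d_j$. Additional zeros are allowed.

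*Remark 2.4.* Definition 2.2 concerns only the core. By [8, 15], it is equivalent to requiring $|U|\to1$ at infinity. It holds automatically, along a subsequence, if the energy near the limit point is $O(|\log\varepsilon|)$. Indeed, (2.3) gives
$$2\int_{B_{R\varepsilon}}V_\varepsilon\le t\frac{d}{dt}E_\varepsilon(u_\varepsilon;B_t)\qquad\text{for }t\ge R\varepsilon,$$
and we integrate against $dt/t$. By Liu and Zhao [16], the core of a stable point defect is the radial vortex of degree $\pm1$. This explains the restriction on $d$ in Definition 2.3. Our proofs do not use [8, 15, 16].

For a *given* boundary condition, defect locations are described by the renormalized energy of Bethuel, Brezis and Hélein [6]. Solutions near its local minima and nondegenerate critical points were constructed by Lin [14], Pacard and Rivière [19], and del Pino, Kowalczyk and Musso [9]. See [1] for weak anchoring and [10] for recent LdG computations. Finite-time steering of Hamiltonian point vortices from the boundary is studied in [3]. We are not aware of earlier work that characterizes the stable configurations when the boundary datum is free.

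The closest result is that of Serfaty [21]. For fixed Dirichlet or homogeneous Neumann data and energy $O(|\log\varepsilon|)$, she showed that the vortices of stable solutions converge to a stable critical point of the renormalized energy; see [20] for a mean-field counterpart. We borrow her idea of testing stability by translating the cores and correcting the phase. Her theorem does not cover Definition 2.3, where the controls vary arbitrarily with $\varepsilon$. In that setting the energy is uncontrolled, the number of other zeros may diverge, and there need be no limiting renormalized energy. Our substitute for an energy bound is Proposition 5.3, which shows that a stable defect clears a disc of radius much larger than $\sqrt\varepsilon$.

## 3. A Conformal Invariant

Let $G(z,\zeta)=-\log|z-\zeta|+G_0(z,\zeta)$ be the Dirichlet Green function of $\Omega$. The Bergman and Schiffer kernels [4] are
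$$K=-\tfrac2\pi\partial_z\partial_{\bar\zeta}G_0,\qquad L=-\tfrac2\pi\partial_z\partial_\zeta G.$$
In the unit disc,
$$K(z,\zeta)=\frac1{\pi(1-z\bar\zeta)^2},\qquad L(z,\zeta)=\frac1{\pi(z-\zeta)^2}. \tag{3.1}$$
Put $K_{jk}=K(a_j,a_k)$ and, for $j\ne k$, $L_{jk}=L(a_j,a_k)$. We define
$$\kappa(a)=\inf_{c\in\mathbb C^N}\ \max_{w\in\mathbb C^N\setminus\{0\}}\ \frac{\big|\sum_{j\ne k}L_{jk}w_jw_k+\sum_jc_jw_j^2\big|}{\sum_{j,k}K_{jk}w_j\bar w_k}. \tag{3.2}$$
The denominator is positive because $K$ reproduces all polynomials. The maximum is a convex function of $c$. A conformal map $f$ multiplies the kernels by $f'(z)\overline{f'(\zeta)}$ and $f'(z)f'(\zeta)$. These factors can be absorbed into $w$, so $\kappa$ is conformally invariant.

Consider the real quadratic forms
$$\mathcal M_c(w)=\sum_{j,k}K_{jk}w_j\bar w_k+\operatorname{Re}\Big(\sum_{j\ne k}L_{jk}w_jw_k+\sum_jc_jw_j^2\Big).$$
Replacing $w$ by $e^{it}w$ shows that $\kappa<1$ if and only if some $\mathcal M_c$ is positive definite. It also shows that $\kappa\le1$ if some $\mathcal M_c$ is nonnegative.

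These forms are energies of dipoles. Fix $s>0$ such that the discs $\overline{B_{3s}(a_j)}$ are disjoint and lie in $\Omega$. Write
$$B^j=B_s(a_j),\qquad \Omega_t=\Omega\setminus\bigcup_j\overline{B_t(a_j)},$$
and fix $\chi_j\in C_c^\infty(B_{3s}(a_j))$ equal to $1$ on $B_{2s}(a_j)$. Given $\xi\in H^1(\Omega;\mathbb R)$ and functions $p_j$ harmonic outside a compact subset of $B^j$, set $\psi=\xi+\sum_j\chi_jp_j$ and
$$\mathcal D(p,\xi)=\int_{\Omega_s}|\nabla\psi|^2+\sum_j\Big(\int_{B^j}|\nabla\xi|^2+\int_{\partial B^j}(p_j+2\xi)\,\partial_rp_j\Big). \tag{3.3}$$
By Green's formula, (3.3) is unchanged if each $B^j$ is replaced by a smaller disc on and outside whose boundary $p_j$ is harmonic, and $\Omega_s$ by the complement of these discs. For $p_j=\operatorname{Re}\frac{w_j}{z-a_j}$ we write $\mathcal D(w,\xi)$.

**Lemma 3.1.** *Let $c^0_j=-\frac2\pi\partial_z\partial_\zeta G_0(a_j,a_j)$. There is a real-linear map $w\mapsto\xi_w\in H_0^1(\Omega)$ such that*
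$$\mathcal D(w,\xi)=2\pi^2\mathcal M_{c^0}(w)+\int_\Omega|\nabla(\xi-\xi_w)|^2\qquad\text{for all }\xi\in H^1_0(\Omega).$$

*Proof.* Let $\psi_w=\sum_k2\operatorname{Re}(w_k\partial_\zeta G(\cdot,a_k))$ and $\xi_w=\psi_w-\sum_k\chi_kp_k\in H^1_0(\Omega)$. Then $\psi_w$ is harmonic in $\Omega_s$ and $\xi_w$ is harmonic in each $B^j$. For $\xi=\xi_w+\xi'$, the term of (3.3) that is linear in $\xi'$ equals
$$2\sum_j\int_{\partial B^j}\xi'\big(-\partial_r(p_j+\xi_w)+\partial_r\xi_w+\partial_rp_j\big)=0 .$$
The same integration by parts gives
$$\mathcal D(w,\xi_w)=\sum_j\int_{\partial B^j}(\xi_w\partial_rp_j-p_j\partial_r\xi_w)=-2\pi\sum_j\operatorname{Re}\big(2w_j\,\partial_z\xi_w(a_j)\big).$$
Finally, $2\partial_z\xi_w(a_j)=-\pi\big(c_j^0w_j+\sum_{k\ne j}L_{jk}w_k+\sum_kK_{jk}\bar w_k\big)$. ∎

## 4. Existence of Stabilizing Controls

**Theorem 4.1.** *Suppose $\kappa(a)<1$ and let $d\in\{\pm1\}^N$. There are $\eta_0,\varepsilon_0>0$ and maps $u_\varepsilon$, $0<\varepsilon<\varepsilon_0$, with the following properties.*

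1. *$|u_\varepsilon|\le1$, and $u_\varepsilon$ has exactly $N$ zeros in $\overline\Omega$. They have degrees $d_j$ and converge to the points $a_j$. Moreover, $\int_\Omega V_\varepsilon(u_\varepsilon)\to\pi N/2$.*
2. *For $\eta=\eta_0$, the map $u_\varepsilon$ is a local minimizer of $\mathcal E_\varepsilon$ with the control $g_*$ in (4.2), which does not depend on $\varepsilon$.*
3. *For every $\eta>\eta_0$ there is a control with $|g|\le1$ for which $u_\varepsilon$ is a strictly stable equilibrium.*

*In particular, $(a,d)$ can be held.*

### 4.1. The control

Fix $c$ such that $\mathcal M_c$ is positive definite. For a polynomial $H$, let
$$\Phi(z)=e^{H(z)}\prod_k(z-a_k)^{d_k},\qquad f_j=\log\frac{\Phi}{(z-a_j)^{d_j}}\ \text{ on }B_{3s}(a_j).$$
By Hermite interpolation, we can choose $H$ of degree at most $2N$ so that
$$f_j'(a_j)=0,\qquad f_j''(a_j)=\pi d_j(c_j-c_j^0). \tag{4.1}$$
The first condition balances the forces on the defects, and the second sets the trace-free stiffness. Let $u_*=\Phi/|\Phi|=e^{i\varphi_*}$ and $\beta=\partial_\nu\varphi_*\in L^\infty(\Gamma)$. For $\eta_0>\|\beta\|_\infty$ define
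$$g_*=\frac{\lambda+i\beta}{\eta_0}\,u_*,\qquad\lambda=\sqrt{\eta_0^2-\beta^2}, \tag{4.2}$$
so that $|g_*|=1$.

### 4.2. The limiting energy

Let $b_j\in B^j$, and let $u\in H^1_{\rm loc}(\overline\Omega\setminus\{b_1,\dots,b_N\};S^1)$ have degree $d_j$ around $b_j$. Its renormalized energy is the monotone limit
$$\mathcal W(u)=\lim_{t\to0}\Big(\frac12\int_{\Omega\setminus\bigcup B_t(b_j)}|\nabla u|^2-\pi N\log\frac1t\Big)+\frac{\eta_0}2\int_\Gamma|u-g_*|^2\in(-\infty,\infty].$$

**Proposition 4.2.** *If $\eta_0$ is large enough, there is $\delta\in(0,s)$ such that $\mathcal W(u)>\mathcal W(u_*)$ for every such $u\ne u_*$ with $\max_j|b_j-a_j|\le\delta$ and $\|u-u_*\|_{H^1(\Omega_s)}\le\delta$.*

*Proof.* Assume $\mathcal W(u)<\infty$. The degrees of $u\bar u_*$ around the holes of $\Omega_s$ are integers of size $O(\delta)$, so they vanish. Hence $u=u_*e^{i\psi}$ on $\Omega_s$. By Poincaré's inequality, we may subtract a multiple of $2\pi$ so that $\|\psi\|_{H^1(\Omega_s)}\le C\delta$. Let $\hat\psi$ be the extension of $\psi$ that is harmonic in each $B^j$. Write $\hat\psi=\operatorname{Im}h_j$ there, with $h_j$ holomorphic, and set $v_j=b_j-a_j$.

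*Step 1: the energy in one disc.* Drop the index and take $a_j=0$. We use a Möbius map, as in [13]. Let
$$M(z)=\frac{s(z-v)}{s^2-\bar vz},\qquad l(z)=\log\Big(1-\frac{\bar vz}{s^2}\Big),$$
and write $u=(M/|M|)^de^{i\sigma}$ in $B$. By conformal invariance, the Dirichlet energy of $u$ on $\{t<|M|<1\}$ is $\pi\log\frac1t$ plus that of $\sigma$. Since $|M'(v)|=s/(s^2-|v|^2)$, the disc contributes
$$\pi\log\frac{s^2-|v|^2}s+\frac12\int_B|\nabla\sigma|^2$$
to $\mathcal W(u)$. In particular, $\sigma\in H^1(B)$.

On $\partial B$ we have $\sigma=\operatorname{Im}(f+h+2d\,l)$ modulo $2\pi$. Expanding in power series gives $\int_BF'\overline{l'}=-\pi(F(v)-F(0))$ for holomorphic $F$ with $F'\in L^2(B)$. By the Dirichlet principle, the contribution of the disc is therefore at least
$$\pi\log s-\pi\log\Big(1-\frac{|v|^2}{s^2}\Big)+\frac12\int_B|f'+h'|^2-2\pi d\operatorname{Re}\big[f+h\big]_0^v. \tag{4.3}$$
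Equality holds exactly when $\sigma$ is harmonic, as it is for $u_*$.

*Step 2: expansion.* Since $\partial_r\varphi_*=\partial_r\operatorname{Im}f_j$ on $\partial B^j$,
$$\int_{\Omega_s}\nabla\varphi_*\cdot\nabla\psi+\sum_j\int_{B^j}\nabla\operatorname{Im}f_j\cdot\nabla\hat\psi=\int_\Gamma\beta\psi .$$
Also, $\frac{\eta_0}2|u-g_*|^2=\eta_0-\lambda\cos\psi-\beta\sin\psi$. With (4.3), these identities give
$$\begin{aligned}\mathcal W(u)-\mathcal W(u_*)\ge{}&\frac12\int_\Omega|\nabla\hat\psi|^2+\int_\Gamma\big(\lambda(1-\cos\psi)+\beta(\psi-\sin\psi)\big)\\&-\pi\sum_j\Big(\log\Big(1-\frac{|v_j|^2}{s^2}\Big)+2d_j\operatorname{Re}\big[f_j+h_j\big]_{a_j}^{b_j}\Big).\end{aligned}$$
Let $\|(v,\psi)\|^2=|v|^2+\|\psi\|^2_{H^1(\Omega_s)}$. We use $f_j'(a_j)=0$, interior estimates for $h_j$, and the trace embedding into $L^3(\Gamma)$. The right-hand side then equals
$$\frac12\Big(\mathcal N(v,\psi)+\int_\Gamma\lambda\psi^2\Big)+O(\|(v,\psi)\|^3), \tag{4.4}$$
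where
$$\mathcal N(v,\psi)=\int_\Omega|\nabla\hat\psi|^2+2\pi\sum_j\Big(\frac{|v_j|^2}{s^2}-d_j\operatorname{Re}\big(2h_j'(a_j)v_j+f_j''(a_j)v_j^2\big)\Big).$$

*Step 3: identification of $\mathcal N$.* Put $w_j=id_jv_j$ and $p_j=\operatorname{Re}\frac{w_j}{z-a_j}$. The linear function $\hat p_j=\langle w_j,z-a_j\rangle/s^2$ satisfies $\hat p_j=p_j$ and $\partial_r\hat p_j=-\partial_rp_j$ on $\partial B^j$. Define $\xi=\psi-\sum\chi_jp_j$ on $\Omega_s$ and $\xi=\hat\psi-\hat p_j$ on $B^j$. The $j$-th bracket in (3.3) becomes
$$\int_{B^j}\big(|\nabla\hat\psi|^2-4\nabla\hat\psi\cdot\nabla\hat p_j+2|\nabla\hat p_j|^2\big)=\int_{B^j}|\nabla\hat\psi|^2-4\pi d_j\operatorname{Re}(h_j'(a_j)v_j)+\frac{2\pi|v_j|^2}{s^2}.$$
By (4.1) and $w_j^2=-v_j^2$, we obtain
$$\mathcal N(v,\psi)=\mathcal D(w,\xi)+2\pi^2\sum_j\operatorname{Re}\big((c_j-c_j^0)w_j^2\big).$$
If $\psi=0$ on $\Gamma$, Lemma 3.1 gives $\mathcal N=2\pi^2\mathcal M_c(w)+\int|\nabla(\xi-\xi_w)|^2$. This is positive unless $(v,\psi)=0$. The signs $d_j$ have been absorbed into $w$, which is why they do not affect the criterion.

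*Step 4: coercivity.* We claim that $\mathcal N+n\int_\Gamma\psi^2\ge n^{-1}\|(v,\psi)\|^2$ for some $n$. Otherwise, choose unit vectors that violate this for $n=1,2,\dots$. The form $\mathcal N$ is $\int|\nabla\hat\psi|^2$ plus a weakly continuous form. A weak limit therefore has zero trace on $\Gamma$ and $\mathcal N\le0$, so it vanishes by Step 3. It follows that $\int|\nabla\hat\psi|^2\to0$ along the subsequence, which contradicts the normalization.

Choose $\eta_0$ so that $\lambda\ge n$, and then choose $\delta$ small. Now (4.4) is positive unless $(v,\psi)=0$. In that case, equality in (4.3) forces $u=u_*$. ∎

### 4.3. Proof of Theorem 4.1

Take $\eta=\eta_0$ and $g=g_*$. Following Kohn and Sternberg [12], let $u_\varepsilon$ minimize $\mathcal E_\varepsilon$ over the closed convex set
$$\mathcal A=\{u\in H^1(\Omega;\mathbb C):\|u-u_*\|_{H^1(\Omega_\delta)}\le\delta\}.$$

*Step 1: convergence.* For $2t<\delta$, modify $u_*$ by cutting $\operatorname{Im}f_j$ off to its value at $a_j$ across $t<|z-a_j|<2t$. This costs $O(t^2)$. In $B_t(a_j)$, insert the minimizer from (F3) with the matching constant phase. Letting $\varepsilon\to0$ and then $t\to0$ gives
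$$\limsup\big(\mathcal E_\varepsilon(u_\varepsilon)-\pi N|\log\varepsilon|\big)\le\mathcal W(u_*)+N\gamma_0. \tag{4.5}$$

Along a subsequence, $u_\varepsilon\rightharpoonup u$ in $H^1(\Omega_\delta)$, with $|u|=1$ and $\|u-u_*\|_{H^1(\Omega_\delta)}\le\delta$. As above, $u$ has degree $d_j$ on $\partial B^j$. We have $2\det\nabla u_\varepsilon=\operatorname{curl}J(u_\varepsilon)$, and $J(u_\varepsilon)\to J(u)$ in distributions on $\Omega_\delta$. Thus the limit measure in (F2) vanishes on $\Omega_\delta$ and has mass $\pi d_j$ on $\overline{B_\delta(a_j)}$. Since $\sum|n_k|\le N$, it equals $\pi\sum d_j\delta_{b_j}$ with $|b_j-a_j|\le\delta$.

By (F3), (4.5) and compactness of the trace, for every small $t$,
$$\limsup E_\varepsilon\Big(u_\varepsilon;\Omega\setminus\bigcup_jB_t(b_j)\Big)-\pi N\log\frac1t+\frac{\eta_0}2\int_\Gamma|u-g_*|^2\le\mathcal W(u_*). \tag{4.6}$$
The weak convergence therefore extends to the complement of the points $b_j$, and $\mathcal W(u)\le\mathcal W(u_*)$. Proposition 4.2 gives $u=u_*$ and $b=a$.

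Fix $t'>0$. In (4.6), use lower semicontinuity on $\Omega_t\setminus\Omega_{t'}$ and let $t\to0$. This gives $\limsup E_\varepsilon(u_\varepsilon;\Omega_{t'})\le\frac12\int_{\Omega_{t'}}|\nabla u_*|^2$. Hence the whole family satisfies
$$u_\varepsilon\to u_*\ \text{ in }H^1(\Omega_t),\qquad\int_{\Omega_t}V_\varepsilon(u_\varepsilon)\to0\qquad\text{for all }t>0. \tag{4.7}$$
For small $\varepsilon$, the constraint is thus inactive. This proves part 2.

*Step 2: the zeros.* Testing the equation with $(1-1/|u_\varepsilon|)_+u_\varepsilon$ gives $|u_\varepsilon|\le1$. So $|\Delta u_\varepsilon|\le\varepsilon^{-2}$ and $|\partial_\nu u_\varepsilon|\le2\eta_0$. The De Giorgi-Nash estimate up to a Lipschitz boundary [18], applied at scale $\varepsilon$, gives
$$|u_\varepsilon(z)-u_\varepsilon(z')|\le C(|z-z'|/\varepsilon)^\alpha$$
for some $\alpha>0$. Each zero therefore carries a fixed amount of $\int V_\varepsilon$ within distance $\varepsilon$. By (4.7), all zeros tend to the points $a_j$.

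By Lemma 2.1(b), $u_\varepsilon\to u_*$ smoothly near $\partial B^j$. Thus $B^j$ contains a zero, and (2.3) gives $\int_{B^j}V_\varepsilon\to\pi/2$. By (F1), every blow-up at that zero is a radial vortex with $\int V_1=\pi/2$. A second zero at distance $O(\varepsilon)$ would contradict $C^1$ convergence to this vortex. A second zero in $B^j$ at distance $\gg\varepsilon$ would contribute another $\pi/2$. This proves part 1, and it shows that the zeros form point defects along a subsequence.

*Step 3: strict stability.* For $\eta>\eta_0$, set
$$g=\Big(1-\frac{\eta_0}\eta\Big)u_\varepsilon|_\Gamma+\frac{\eta_0}\eta g_* .$$
Then $|g|\le1$ and $\eta(g-u_\varepsilon)=\eta_0(g_*-u_\varepsilon)$, so $u_\varepsilon$ is an equilibrium for $(\eta,g)$. Its second variation is the nonnegative one for $\eta_0$ plus $(\eta-\eta_0)\int_\Gamma|\phi|^2$.

If this sum vanishes at $\phi$, then $\phi=0$ on $\Gamma$ and $\phi$ solves the linearized Robin problem. Its extension by zero is then a weak solution of $\Delta\phi=A\phi$ on $\mathbb C$, with a bounded real matrix field $A$. Unique continuation gives $\phi=0$. ∎

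## 5. Second-Order Necessary Conditions

**Theorem 5.1.** *Let $u_\varepsilon$ solve (2.1) in $\Omega$, with $\mathcal H_{u_\varepsilon}\ge0$ on $C_c^\infty(\Omega;\mathbb C)$. If $u_\varepsilon$ has point defects converging to distinct points $a_1,\dots,a_N\in\Omega$, then $\kappa(a)\le1$. In particular, a configuration with $\kappa>1$ cannot be held.*

No boundary condition or global energy bound is assumed. Below, we usually omit the subscript $\varepsilon$.

### 5.1. Test functions

Let $x_j\to a_j$. We call radii $r_j$ *admissible* if:

- $r_j\to0$ and $r_j/\varepsilon\to\infty$;
- the energy of $u$ on $\{r_j/4<|z-x_j|<4r_j\}$ is bounded;
- $u$ has a fixed degree $d_j$ on $|z-x_j|=r_j$.

Drop the index and take $x_j=0$. After scaling, Lemma 2.1(b) shows that $u=\rho e^{i\varphi}$ on $r/3\le|z|\le7r/2$, with
$$|\nabla^k(1-\rho)|\le C_k\varepsilon^2r^{-2-k},\qquad|\nabla^{k+1}\varphi|\le C_kr^{-1-k}\qquad(k\ge0). \tag{5.1}$$
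Since $\operatorname{div}(\rho^2\nabla\varphi)=0$, we have $|\Delta\varphi|+r|\nabla\Delta\varphi|\le C\varepsilon^2r^{-4}$. Subtract from $2\partial_z\varphi$ the Cauchy transform of a cut-off of $\frac12\Delta\varphi$. The result is holomorphic on $r/2<|z|<3r$. Its residue is $-id+O(\varepsilon^2r^{-2})$, because
$$\oint2\partial_z\varphi\,dz=2\pi d+i\oint\partial_r\varphi,\qquad \oint\rho^2\partial_r\varphi=\int_{B_r}\operatorname{div}J(u)=0 .$$
Adjust the residue to $-id$ and split the Laurent series into
$$F=\sum_{n\ge1}\alpha_nz^{-n}\quad(\alpha_1=-id),\qquad P=\sum_{n\ge0}\beta_nz^n .$$
Cauchy's estimates give $|P|+r|P'|\le C/r$ for $|z|\le2r$, and $|zF+id|+|z^2F'-id|\le Cr/|z|$ for $|z|\ge r$. For fixed $v\in\mathbb C$, put $p=\operatorname{Re}(vF)$ and $q=\operatorname{Re}(vP)$. Since $\partial_v\varphi=\operatorname{Re}(2v\partial_z\varphi)$,
$$\partial_vu=\big(i(p+q)+e\big)u,\qquad|e|+r|\nabla e|\le C\varepsilon^2r^{-3}\quad\text{on }r\le|z|\le2r. \tag{5.2}$$

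**Proposition 5.2.** *Let $r_j$ be admissible, and set $D_j=B_{r_j}(x_j)$ and $\Omega'=\Omega\setminus\bigcup D_j$. There are numbers $\gamma_j\in\mathbb C$, depending on $\varepsilon$, with the following property. Fix $v\in\mathbb C^N$ and $\xi\in C_c^\infty(\Omega;\mathbb R)$, and put $w_j=-id_jv_j$ and $\psi=\xi+\sum\chi_j\operatorname{Re}(v_jF_j)$. Then some $\phi\in C_c^\infty(\Omega;\mathbb C)$ satisfies*
$$\mathcal H_u(\phi)\le\mathcal D(w,\xi)+\sum_j\operatorname{Re}(\gamma_jv_j^2)-\int_{\Omega'}(1-|u|^2)_+|\nabla\psi|^2+C\sum_j\frac{\varepsilon^2}{r_j^4}+o(1). \tag{5.3}$$

*Proof.* Take $\vartheta_j\in C_c^\infty(B_{2r_j}(x_j))$ equal to $1$ on $B_{3r_j/2}(x_j)$, with $|\nabla\vartheta_j|\le C/r_j$. Define
$$\phi=\partial_{v_j}u+i(\xi-q_j)u\ \text{ in }D_j,\qquad\phi=\Big(i\psi+\sum_j\vartheta_je_j\Big)u\ \text{ in }\Omega'.$$
By (5.2), the two formulas agree on $r_j\le|z-x_j|\le3r_j/2$. We write $\mathrm{err}$ for any quantity bounded by $C\sum\varepsilon^2r_j^{-4}$.

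For a smooth complex function $\omega$, identity (2.2) shows that the integrand of $\mathcal H_u(\omega u)$ equals
$$|u|^2|\nabla\omega|^2+2J(u)\cdot J(\omega)+2\varepsilon^{-2}|u|^4(\operatorname{Re}\omega)^2+\tfrac12\operatorname{div}(|\omega|^2\nabla|u|^2). \tag{5.4}$$
This also holds at the zeros of $u$.

In $\Omega'$, we apply (5.4) with $\omega=i\psi+\sum\vartheta_je_j$. Outside the annuli $r_j\le|z-x_j|\le2r_j$, the function $\omega$ is imaginary, so the second and third terms vanish however $u$ behaves there. On the annuli and on $\partial D_j$ we use (5.1), (5.2) and $|\psi|+r_j|\nabla\psi|\le C/r_j$. The contribution of $\Omega'$ is then $\int_{\Omega'}|u|^2|\nabla\psi|^2+\mathrm{err}$. By Lemma 2.1(a) and $\int_{\Omega'}|\nabla\psi|^2\le C\sum r_j^{-2}$, this is at most
$$\int_{\Omega'}|\nabla\psi|^2-\int_{\Omega'}(1-|u|^2)_+|\nabla\psi|^2+\mathrm{err}. \tag{5.5}$$

In $D=D_j$, put $\sigma=\xi-q$. The function $\partial_vu$ solves the linearized equation, so every term containing it reduces to a boundary integral. Using (5.4) with $\omega=i\sigma$, the contribution of $D$ is
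$$\int_{\partial D}\langle\partial_r\partial_vu,\ \partial_vu+2i\sigma u\rangle+\int_D|u|^2|\nabla\sigma|^2+\frac12\int_{\partial D}\sigma^2\partial_r|u|^2 .$$
By (5.1), (5.2) and Lemma 2.1(a), this is at most
$$\int_{\partial D}(p-q+2\xi)\,\partial_r(p+q)+\int_D|\nabla(\xi-q)|^2+\mathrm{err}.$$
Since $q$ is harmonic in $D$, the last expression equals
$$\int_D|\nabla\xi|^2+\int_{\partial D}(p+2\xi)\partial_rp+\int_{\partial D}(p\,\partial_rq-q\,\partial_rp)+\mathrm{err}. \tag{5.6}$$
Fourier expansion shows that the third integral is $\operatorname{Re}(\gamma v^2)$, where $\gamma=2\pi\sum_{n\ge1}n\alpha_n\beta_n$.

The first term of (5.5) and the first two terms of (5.6), summed over $j$, add up to $\mathcal D(p,\xi)$, by the observation after (3.3). Finally, $p_j\to\operatorname{Re}\frac{w_j}{z-a_j}$ in $C^1(\mathbb C\setminus B^j)$, so $\mathcal D(p,\xi)\to\mathcal D(w,\xi)$. ∎

### 5.2. A stable defect clears a large disc

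The error in (5.3) is small only when $r_j\gg\sqrt\varepsilon$, whereas Definition 2.2 gives information only at scale $\varepsilon$. The negative term in (5.3) closes this gap.

**Proposition 5.3.** *Under the hypotheses of Theorem 5.1, every point defect has admissible radii with $r/\sqrt\varepsilon\to\infty$, and the degree on these circles is that of the defect.*

*Proof.* Center polar coordinates at the defect, let $d\ne0$ be its degree, and set
$$m(t)=\max_{|z|=t}\Big(\big|1-|u|\big|+t\,|\nabla(e^{-id\theta}u)|\Big).$$
By (F1), the corresponding quantity for the blow-up $U$ is at most $1/4$ beyond some radius $R_0$. Let $t=t_\varepsilon$ be the largest number not exceeding $\varepsilon^{1/3}$ such that $m\le1/2$ on $[R_0\varepsilon,t]$. Then $t/\varepsilon\to\infty$. We show that $r=t/8$ has the required properties.

*Step 1: admissibility.* The map $\tilde u(z)=u(tz)$ solves (2.1) with parameter $\tilde\varepsilon=\varepsilon/t\to0$. Put $\mu=\tilde\varepsilon^{-2}(1-|\tilde u|^2)$. On $|z|<s/t$, Lemma 2.1(a) and (2.2) give
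$$\mu\ge-Ct^2,\qquad V_{\tilde\varepsilon}(\tilde u)\le|\mu|,\qquad|\nabla\tilde u|^2=|\tilde u|^2\mu+\tfrac12\Delta|\tilde u|^2. \tag{5.7}$$
On compact subsets of $0<|z|<1$, we have $|\tilde u|\ge1/2$ and $|\nabla\tilde u|\le C$. Testing the identity in (5.7) with a cut-off bounds $\mu$ in $L^1_{\rm loc}$, and hence bounds the energy locally. So $r$ is admissible.

By Lemma 2.1(b), a subsequence of $\tilde u$ converges smoothly on $0<|z|<1$ to $e^{i(d\theta+h)}$. Here $h$ is harmonic and $|z||\nabla h|\le1/2$. The only possible singularity of $h$ is a multiple of $\log|z|$. This is excluded because $J(\tilde u)$ has no flux through circles, so $h$ is harmonic in the unit disc.

It follows that the principal parts $tF(tz)$ converge to $-id/z$ uniformly on $|z|=1/8$. By Cauchy's estimates, for small $\varepsilon$,
$$|F'(z)|\ge\tfrac12|z|^{-2}\qquad\text{for }|z|\ge t/4. \tag{5.8}$$

*Step 2: a weighted bound.* Suppose that $t\le A\sqrt\varepsilon$ along a subsequence. Then $m(t)=1/2$. Apply Proposition 5.2 to this defect alone, with $\xi=0$, first for $v=1$ and then for $v=i$. When we add the two inequalities, the terms with $\gamma$ cancel. In both cases $|\nabla\psi|=|F'|$ on $r<|z|<s$. Stability and (5.8) give
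$$\int_{t/4<|z|<s}(1-|u|^2)_+|z|^{-4}\le C\big(1+\varepsilon^2t^{-4}\big).$$
After rescaling, this reads
$$\int_{1/4<|z|<s/t}\mu_+|z|^{-4}\le C\big(t^4\varepsilon^{-2}+1\big)\le C(A^4+1). \tag{5.9}$$

*Step 3: a Liouville argument.* By (5.7), (5.9) and Step 1, the energy of $\tilde u$ is bounded on every compact subset of $\mathbb C\setminus\{0\}$. By Lemma 2.1(b), the convergence to $e^{i(d\theta+h)}$ extends to $\mathbb C\setminus\{0\}$. The function $h$ is then harmonic on $\mathbb C$, and $\mu\to|\nabla(d\theta+h)|^2$. Fatou's lemma and (5.9) yield
$$\int_{|z|>1}|\nabla h|^2|z|^{-4}<\infty .$$
Write $2\partial_zh=\sum_{n\ge0}h_nz^n$. Then $\sum|h_n|^2\int_1^\infty R^{2n-3}\,dR<\infty$, so $h_n=0$ for all $n\ge1$. Thus $\nabla h$ is constant.

The stress tensor of $\tilde u$ is divergence-free in the whole unit disc, so $\int_{|z|=1}T\nu=0$. In the limit, this integral is $2\pi d$ times $\nabla h$ rotated through a right angle. Since $d\ne0$, the function $h$ is constant. The $C^1$ convergence near $|z|=1$ now gives $m(t)\to0$, which contradicts $m(t)=1/2$. ∎

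### 5.3. Proof of Theorem 5.1

Use the radii of Proposition 5.3 in (5.3). For all fixed $v$ and $\xi\in C_c^\infty(\Omega)$, stability gives
$$\mathcal D(w,\xi)+\sum_j\operatorname{Re}(\gamma_jv_j^2)\ge o(1).$$
Take $\xi=0$ and a single nonzero $v_j$, with $v_j^2=\pm1,\pm i$. This shows that each $\gamma_j$ is bounded, so $\gamma_j\to\gamma_j^*$ along a subsequence.

The limiting inequality extends by density to all $\xi\in H^1_0(\Omega)$. Choosing $\xi=\xi_w$ in Lemma 3.1 gives $\mathcal M_c\ge0$ with $c_j=c_j^0-\gamma_j^*/(2\pi^2d_j^2)$. Hence $\kappa(a)\le1$. ∎

## 6. Explicit Thresholds

In this section $\Omega$ is simply connected, and $\varrho$ is its hyperbolic distance of curvature $-1$.

**Theorem 6.1.** *For every $d\in\{\pm1\}^N$, the configuration $(a,d)$ can be held if and only if $\kappa(a)\le1$.*

*Proof.* By Theorems 4.1 and 5.1, only the case $\kappa(a)=1$ remains. Use a conformal coordinate in the unit disc and consider the points $ta_j$, with $t>1$ close to $1$. This multiplies $L_{jk}$ by $t^{-2}$. The denominator in (3.2) becomes
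$$\frac1\pi\sum_{n\ge0}(n+1)t^{2n}\Big|\sum_jw_ja_j^n\Big|^2,$$
which is nondecreasing in $t$. So $\kappa(ta)\le t^{-2}<1$.

Apply Theorem 4.1 as $t\downarrow1$, and choose a diagonal sequence whose zeros tend to the $a_j$ and for which $\int_\Omega V_\varepsilon\to\pi N/2$. By (F1), these zeros are point defects of degrees $d_j$ along a subsequence. ∎

### 6.1. Two defects

**Theorem 6.2.** *For $N=2$,*
$$\kappa(a)=\frac{|L_{12}|}{\sqrt{K_{11}K_{22}}}=\frac1{\sinh^2(\varrho(a_1,a_2)/2)} .$$
*Thus two defects of any signs can be held if and only if $\varrho(a_1,a_2)\ge\varrho_0:=2\log(1+\sqrt2)$.*

*Proof.* Multiplying $w_1,w_2$ by nonzero complex numbers, we may assume that $K_{11}=K_{22}=1$, $K_{12}=k\in[0,1)$ and $L_{12}=l\ge0$. Suppose the quotient in (3.2) is at most $\kappa'$. The choices $w=(1,\pm1)$ give $|c_1+c_2\pm2l|\le2\kappa'(1\pm k)$, so $l\le\kappa'$.

Conversely, take $c_1=c_2=kl$ and $y_\pm=(w_1\pm w_2)/\sqrt2$. The quotient is then
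$$l\,\frac{|(1+k)y_+^2-(1-k)y_-^2|}{(1+k)|y_+|^2+(1-k)|y_-|^2}\le l .$$
In the disc, (3.1) gives $l=(1-|a_1|^2)(1-|a_2|^2)/|a_1-a_2|^2=\sinh^{-2}(\varrho/2)$. ∎

For the points $\pm r$ in the disc, $\kappa=(1-r^2)^2/(4r^2)$. This gives the threshold $r=\sqrt2-1$. Defects cannot avoid the bound by approaching each other as $\varepsilon\to0$.

**Corollary 6.3.** *Let $u_\varepsilon$ solve (2.1) with $\mathcal H_{u_\varepsilon}\ge0$ on $C_c^\infty(\Omega;\mathbb C)$. If $x_\varepsilon,y_\varepsilon$ are point defects with $|x_\varepsilon-y_\varepsilon|/\varepsilon\to\infty$, then $\lim\varrho(x_\varepsilon,y_\varepsilon)\ge\varrho_0$.*

*Proof.* If the limits of $x_\varepsilon$ and $y_\varepsilon$ differ, apply Theorems 5.1 and 6.2. If they coincide, use a similarity to send the two points to $\pm1/4$, and restrict to the unit disc. The new parameter $\varepsilon/(2|x_\varepsilon-y_\varepsilon|)$ tends to zero, and $1/4<\sqrt2-1$. This contradicts Theorem 5.1. ∎

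*Example 6.4.* In [23, Section 7.2], the domain is the unit square and the targets are $(0.2,0.6)$ and $(0.8,0.4)$. Hyperbolic distances decrease when the domain grows. Comparison with the circumscribed disc, where $r^2=1/5$, gives $\kappa\le4/5$, so these targets can be held.

The initial positions are $(0.4,0.505)$ and $(0.6,0.495)$. Comparison with the inscribed disc, where $r^2=0.0401$, gives $\kappa>5$. In the small-core limit, no static control can hold that pair where it starts.

### 6.2. Many defects

Separation is also sufficient, with a constant that does not depend on the number of defects.

**Theorem 6.5.** *If $\varrho(a_j,a_k)\ge11$ for all $j\ne k$, then $\kappa(a)<0.8$.*

*Proof.* See Appendix B. ∎

A hyperbolic disc of radius $R$ has area $2\pi(\cosh R-1)$. By packing and covering, the largest number of defects that can be held in it lies between
$$\frac{\cosh R-1}{\cosh11-1}\qquad\text{and}\qquad\frac{\cosh(R+\varrho_0/2)-1}{\sqrt2-1}.$$

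**Theorem 6.6.** *For the regular polygon $a_j=re^{2\pi ij/N}$ in the unit disc, with $N\ge2$,*
$$\kappa(a)=\frac12\left(\sqrt{1+\frac{\lfloor N^2/4\rfloor}{N^2}\big(r^{-N}-r^N\big)^2}-1\right).$$

*Proof.* See Appendix C. ∎

For even $N$, the polygon can therefore be held exactly when $r^{N/2}\ge\sqrt2-1$. For $N=3$, the condition is $r^3\ge\sqrt{10}-3$. The triangle with $r=1/2$ fails it, although each of its pairs has $\kappa=3/4$. So the criterion does not reduce to checking pairs.

## 7. Conclusions

In the small-core limit, the defect configurations that static anchoring can hold in a simply connected planar domain are exactly those with $\kappa\le1$. A target can be tested by solving the finite-dimensional convex problem (3.2), before any PDE-constrained optimization is run. When $\kappa<1$, formulas (4.1) and (4.2) give an explicit control.

The results are asymptotic. We have not quantified $\varepsilon_0$ or found the least anchoring strength, and the defects are placed up to an error that tends to zero. Theorem 5.1 does not constrain the positions of zeros whose blow-ups have infinite bulk energy. The case $\kappa=1$ remains open in multiply connected domains, and we have not optimized the constant $11$.

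It would be interesting to know whether time-periodic controls can hold configurations with $\kappa>1$, as oscillating fields do in ion traps. The analogous question for the curved line defects computed in [23] is also open.

## Appendix A. Proof of Lemma 2.1

(a) By (2.2), $y=|u|^2-1$ satisfies $\Delta y\ge2\varepsilon^{-2}y^2$ where $y>0$. On a disc $B_R(z_0)\Subset D$, the function
$$Y=12\varepsilon^2R^2(R^2-|z-z_0|^2)^{-2}$$
satisfies $\Delta Y\le2\varepsilon^{-2}Y^2$ and blows up at the boundary. So $y-Y$ has no positive maximum, and $y(z_0)\le12\varepsilon^2/R^2$.

(b) All bounds below are local. Suppose first that $|\nabla u|\le C$. The bound on $\int V_\varepsilon$ then gives $|u|\to1$ uniformly. Writing $u=(1-y)e^{i\varphi}$, we have
$$-\varepsilon^2\Delta y+(1-y)(2-y)y=\varepsilon^2(1-y)|\nabla\varphi|^2,\qquad\Delta\varphi=\frac{2\nabla y\cdot\nabla\varphi}{1-y}.$$
By comparison with an exponential barrier, a bounded function $Y$ with $-\varepsilon^2\Delta Y+bY=O(\varepsilon^2)$ and $b\ge1$ is $O(\varepsilon^2)$ on smaller sets. In particular, $y=O(\varepsilon^2)$.

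Assume inductively that $y=O(\varepsilon^2)$ in $C^{k-1}$ and that $u$ is bounded in $C^k$. Then (2.1) bounds $u$ in $W^{k+1,p}$ for all finite $p$, and the phase equation bounds $\nabla\varphi$ in $C^k$. Differentiating the equation for $y$ $k$ times and using the barrier gives $y=O(\varepsilon^2)$ in $C^k$. Then (2.1) bounds $u$ in $C^{k+1}$. The limits are identified from the two equations.

It remains to bound the gradient. By (a), $|\nabla u|\le C/\varepsilon$. Suppose $\nabla u$ is unbounded on a compact set. Maximize $|\nabla u|\operatorname{dist}(\cdot,\partial D')$ over a slightly larger set $D'\Subset D$, and rescale at the maximum point by the inverse of the gradient there. This produces solutions $\tilde u$ on discs exhausting $\mathbb C$, with bounded energy, $|\nabla\tilde u|\le2$, $|\nabla\tilde u(0)|=1$ and parameter $\tilde\varepsilon\le C$.

If $\tilde\varepsilon$ has a positive limit, we obtain a nonconstant entire solution of finite energy, which (F1) excludes. If $\tilde\varepsilon\to0$, the first part gives a nonconstant entire harmonic phase with finite Dirichlet integral, which is impossible. ∎

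## Appendix B. Proof of Theorem 6.5

Work in the unit disc, take $c=0$, and put $w_j=(1-|a_j|^2)x_j$. Let $S_{jk}=\cosh^{-2}(\varrho(a_j,a_k)/2)$ for $j\ne k$, and $S_{jj}=0$. After multiplication by $\pi$, the denominator in (3.2) is at least $(1-\|S\|)|x|^2$, and the numerator is at most $\coth^2(11/2)\|S\||x|^2$. It suffices to prove $\|S\|\le0.44$.

We use the Schur test with weights $\omega_k=(1-|a_k|^2)^{1/2}$. Fix $j$, and set $b_k=(a_j-a_k)/(1-\bar a_ja_k)$ and $f(z)=1/(1-\bar a_jz)$. Then
$$\sum_kS_{jk}\frac{\omega_k}{\omega_j}=\sum_{k\ne j}(1-|b_k|^2)^{3/2}|f(b_k)| .$$
Let $R=\tanh(11/4)$ and $\sigma=\sqrt{1-R^2}=1/\cosh(11/4)$. The hyperbolic discs $\Delta_k$ of radius $11/2$ about the $b_k$ are disjoint, and $\Delta_j=\{|z|<R\}$.

Let $M$ be a disc automorphism with $M(0)=b_k$. The function $|f\circ M||M'|^{3/2}$ is subharmonic. Integrating it against $(1-|z|^2)^{-1/2}$ over $|z|<R$ and changing variables gives
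$$2\pi(1-\sigma)(1-|b_k|^2)^{3/2}|f(b_k)|\le\int_{\Delta_k}|f|\,(1-|z|^2)^{-1/2}.$$
By Parseval's identity for $f^{1/2}$, the mean of $|f|$ on $|z|=t$ is at most
$$\sum_{n\ge0}\binom{2n}n^216^{-n}t^{2n}\le1+\frac1\pi\log\frac1{1-t^2}.$$
Summing over $k\ne j$ and integrating over $R<|z|<1$, we obtain
$$\|S\|\le\frac\sigma{1-\sigma}\Big(1+\frac2\pi\Big(1+\log\frac1\sigma\Big)\Big).$$
Since $0.127<\sigma<0.128$, the right-hand side is less than $0.44$. ∎

## Appendix C. Proof of Theorem 6.6

Put $w_j=a_jx_j$ and $\hat x_p=N^{-1/2}\sum_jx_je^{2\pi ijp/N}$, with indices modulo $N$ and $0\le p<N$. By convexity and rotational symmetry, we may assume that $c_ja_j^2$ does not depend on $j$. Set
$$q=r^{2N},\qquad \tau=\frac q{(1-q)^2},\qquad y_p=\frac{p(N-p)}{N^2}.$$

After multiplication by $\pi$, the denominator in (3.2) is $\sum_pk_p|\hat x_p|^2$, where
$$k_p=N\sum_{m\ge1,\ m\equiv p}mr^{2m}=N^2q^{p/N}\,\frac{q+(1-q)p/N}{(1-q)^2},\qquad k_pk_{-p}=N^4\tau(\tau+y_p).$$
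For the numerator, $\pi L_{jk}a_ja_k=-1/(4\sin^2(\pi(j-k)/N))$. Parseval's identity gives
$$\sum_{n=1}^{N-1}\frac{\sin^2(\pi pn/N)}{\sin^2(\pi n/N)}=p(N-p).$$
So $\pi$ times the numerator is $\frac{N^2}2\big|\sum_p(y_p-b)\hat x_p\hat x_{-p}\big|$, where $b\in\mathbb C$ is free. Maximizing over $x$ with the arithmetic-geometric mean inequality yields
$$\kappa=\min_b\max_p\frac{|y_p-b|}{2\sqrt{\tau(\tau+y_p)}},$$
and we may take $b$ real. Finitely many intervals have a common point exactly when they meet pairwise. Therefore
$$\kappa=\max_{p,p'}\frac{|y_p-y_{p'}|}{2\sqrt\tau\,\big(\sqrt{\tau+y_p}+\sqrt{\tau+y_{p'}}\big)}=\frac{\sqrt{\tau+\max_py_p}-\sqrt\tau}{2\sqrt\tau}.$$
Finally, $\max_py_p=\lfloor N^2/4\rfloor/N^2$ and $1/\tau=(r^{-N}-r^N)^2$. ∎
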